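\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Algebraic Proof of the Termination Criterion for Real Homogeneous Linear Loops with One Guard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rebiha, Moura and Matringe proved that the loop $\textsf{while}\ (f^{\top}x>0)\ \{x:=Ax\}$ terminates on all real inputs if and only if $f$ is orthogonal to the generalized eigenspace of every positive eigenvalue of $A$. We give a short proof of this theorem, for every real matrix $A$ and real vector $f$. An explicit product of classical trinomials turns the orthogonality condition into a linear relation, with nonnegative coefficients, among successive values of the guard. These values therefore cannot all be positive. The argument uses no fixed point theorem, asymptotic estimate, quotient space or induction on the dimension. For a terminating loop of this form, it also bounds the number of iterations independently of the input.
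\end{abstract}

\section{Introduction}\label{intro}

Termination is one of the basic properties that a static analyzer is asked to establish. It is undecidable in general, so classes of programs with an exact termination criterion are of particular interest. Loops with linear guards and linear assignments are a central example. For such loops with rational coefficients, Tiwari~\cite{Tiwari} showed that termination is decidable over the reals, and Braverman~\cite{Braverman} did so over the rationals. See~\cite{Survey} for a survey.

This article concerns the homogeneous programs with a single strict guard,
$$\textsf{while}\ (f^{\top}x>0)\ \{x:=Ax\},$$
where $A$ is a real $n\times n$ matrix and $f,x\in\R^n$. The main theorem of Rebiha, Moura and Matringe~\cite[Theorem~3.3]{RMM} says that such a program terminates on every input exactly when $f$ is orthogonal to the generalized eigenspaces of the positive eigenvalues of $A$. The difficult half is that orthogonality forces termination. The existing arguments known to us obtain it from Brouwer's fixed point theorem or from analytic results on linear recurrence sequences. We obtain it from one polynomial identity.

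The article contains the following.
\begin{description}
\item[\it Preliminary result:] Every complex number outside $\R_{>0}$ is a root of a monic polynomial with nonnegative coefficients and at most three terms. This fact is classical~\cite{Poincare,MS}. We include its short proof.

\item[\it Main contributions:]\mbox{}\\
\textit{(i)} We deduce the full theorem of~\cite{RMM} directly from this fact. The only result that the proof quotes is that $\C^n$ is spanned by the generalized eigenvectors of $A$.

\textit{(ii)} For a terminating program of the above form, the proof exhibits an identity $\sum_{k=0}^{d}c_kf^{\top}A^k=0$ with all $c_k\geq0$ and $c_d=1$. This identity certifies that no run has more than $d$ iterations.
\end{description}

Section~\ref{prelim} fixes the notation, and Section~\ref{main} contains the whole proof. Section~\ref{example} works through an example. Section~\ref{fields} recovers the result of~\cite{RMM} on inputs from number fields. Section~\ref{discussion} compares the proof with earlier ones and credits its ingredients, and Section~\ref{conclusion} concludes.

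\section{Linear Algebra and Homogeneous Loops}\label{prelim}

Throughout, $A\in\mathcal{M}(n,\R)$ is a real $n\times n$ matrix and $f\in\R^n$. A \emph{positive} eigenvalue is one in $\R_{>0}$. For $\lambda\in\R$ and $z\in\C$, the real and complex generalized eigenspaces are
\begin{align*}
E_\lambda(A)&=\{v\in\R^n : (A-\lambda I_n)^nv=0\},\\
V_z(A)&=\{v\in\C^n : (A-zI_n)^nv=0\}.
\end{align*}
Every polynomial in $A$ commutes with $A-zI_n$, and so maps $V_z(A)$ into itself. For real $\lambda$, taking real and imaginary parts gives $V_\lambda(A)=E_\lambda(A)+iE_\lambda(A)$. We use the textbook fact~\cite[Chapter~8]{Axler} that
\begin{equation}\label{span}
\C^n=\sum_{z}V_z(A),
\end{equation}
where $z$ ranges over the complex eigenvalues of $A$.

\begin{df}
We write $P(A,f)$ for the program $\textsf{while}\ (f^{\top}x>0)\ \{x:=Ax\}$. It \emph{terminates on the input} $x\in\R^n$ if $f^{\top}A^kx\leq0$ for some integer $k\geq0$. It \emph{terminates} if it does so on every $x\in\R^n$.
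\end{df}

\section{Termination of Homogeneous Loops}\label{main}

\subsection{Trinomials with Nonnegative Coefficients}

\begin{LM}\label{trinomial}
Every $z\in\C\setminus\R_{>0}$ is a root of a monic polynomial $T_z$ with nonnegative real coefficients.
\end{LM}

\begin{proof}
There is an integer $m\geq1$ with $\re(z^m)\leq0$. Indeed, if $\re z\leq0$, take $m=1$. Otherwise $z=|z|e^{\pm i\theta}$ with $0<\theta<\pi/2$, and the first multiple $m\theta$ that reaches $\pi/2$ is less than $\pi$. Now put
$$T_z=(X^m-z^m)(X^m-\bar z^{\,m})=X^{2m}-2\re(z^m)\,X^m+|z|^{2m}.\qedhere$$
\end{proof}

\subsection{The Necessary and Sufficient Condition}

The equivalence of (a) and (b) below is the main theorem of~\cite{RMM}.

\begin{thm}\label{criterion}
Let $A\in\mathcal{M}(n,\R)$ and $f\in\R^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] The program $P(A,f)$ terminates.
\item[(b)] For every positive eigenvalue $\lambda$ of $A$, the space $E_\lambda(A)$ is orthogonal to $f$.
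\item[(c)] There is a monic polynomial $Q$ with nonnegative real coefficients such that $f^{\top}Q(A)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
(b)$\Rightarrow$(c). Let $Z$ be the set of eigenvalues of $A$ in $\C\setminus\R_{>0}$, and put
\begin{equation}\label{Q}
Q=\prod_{z\in Z}T_z^{\,n},
\end{equation}
an empty product being $1$. By Lemma~\ref{trinomial}, $Q$ is monic with nonnegative coefficients. Let $z$ be any eigenvalue and let $v\in V_z(A)$. If $z\in Z$, then $(X-z)^n$ divides $Q$, so $Q(A)v=0$. If $z>0$, then $Q(A)v$ lies in $V_z(A)=E_z(A)+iE_z(A)$, on which $f^{\top}$ vanishes by (b). In both cases $f^{\top}Q(A)v=0$. By~\eqref{span}, $f^{\top}Q(A)=0$.

\smallskip
(c)$\Rightarrow$(a). Write $Q=\sum_{k=0}^dc_kX^k$, with $c_k\geq0$ and $c_d=1$. Every input $x$ satisfies
\begin{equation}\label{relation}
\sum_{k=0}^{d}c_k\,f^{\top}A^kx=0,
\end{equation}
so the numbers $f^{\top}A^kx$, for $0\leq k\leq d$, are not all positive.

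\smallskip
(a)$\Rightarrow$(b). Suppose that $\lambda>0$, $v\in E_\lambda(A)$ and $f^{\top}v\neq0$. Put $N=A-\lambda I_n$, and let $x$ be the last vector in the list $v,Nv,\dots,N^nv=0$ that is not orthogonal to $f$. Then $f^{\top}N^jx=0$ for all $j\geq1$. Changing the sign of $x$ if necessary, assume that $f^{\top}x>0$. The binomial formula gives
$$f^{\top}A^kx=f^{\top}(\lambda I_n+N)^kx=\lambda^kf^{\top}x>0\qquad\text{for all }k\geq0,$$
so the program does not terminate on $x$.
\end{proof}

The sufficient condition stated in~\cite{Tiwari}, on which the proof in~\cite{RMM} is built, is now a special case. We record it together with two other consequences.

\begin{cor}\label{consequences}
Let $A\in\mathcal{M}(n,\R)$ and $f\in\R^n$.
\begin{enumerate}
\item If $A$ has no positive eigenvalue, then $P(A,f)$ terminates.
\item $P(A,f)$ terminates if and only if $f^{\top}$ belongs to the row space of $(A-\lambda I_n)^n$ for every positive eigenvalue $\lambda$.
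\item If $P(A,f)$ terminates, then every run executes the loop body at most $\deg Q$ times, where $Q$ is given by~\eqref{Q}. This bound depends only on $A$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first statement, condition (b) is vacuous. The second, which is~\cite[Corollary~3.1]{RMM}, restates (b), because the row space of a real matrix is the orthogonal complement of its kernel. The third follows from~\eqref{relation}.
\end{proof}

\section{A Worked Example}\label{example}

\begin{ex}
We add a third variable to~\cite[Example~3.1]{RMM}, so that a positive eigenvalue is present:
$$A=\begin{pmatrix}3&-2&0\\4&-1&0\\1&1&2\end{pmatrix},\qquad f=\begin{pmatrix}3\\-1\\0\end{pmatrix}.$$

\noindent\textbf{Step 1: the criterion.} The eigenvalues are $2$ and $1\pm2i$. The space $E_2(A)$ is spanned by $(0,0,1)^{\top}$, so (b) holds.

\smallskip
\noindent\textbf{Step 2: the trinomial.} For $z=1\pm2i$ we have $z^2=-3\pm4i$. Thus $m=2$, and both eigenvalues give $T_z=X^4+6X^2+25$. Since they are simple, one copy of this factor suffices in place of~\eqref{Q}.

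\smallskip
\noindent\textbf{Step 3: the certificate.} A direct computation confirms that
$$f^{\top}A^4+6f^{\top}A^2+25f^{\top}=(-45,55,0)+6(-5,-5,0)+25(3,-1,0)=0.$$
For every input $x$, the guard therefore fails at one of $x$, $A^2x$ and $A^4x$.
\end{ex}

\section{Variables Over Number Fields}\label{fields}

The nonterminating input in the proof of Theorem~\ref{criterion} is given by a formula. This also yields~\cite[Theorem~6.1]{RMM}, without the density argument used there.

\begin{cor}
Let the entries of $A$ lie in a number field $K\subset\R$, and let $f\in\R^n$. Let $L$ be the number field generated over $K$ by the positive eigenvalues of $A$, and let $O_L$ be its ring of integers. Then $P(A,f)$ terminates if and only if it terminates on every input in $O_L^n$.
\end{cor}

\begin{proof}
One direction is trivial. If $P(A,f)$ does not terminate, then $E_\lambda(A)$ is not orthogonal to $f$ for some positive eigenvalue $\lambda$. This space is the kernel of a matrix over $L$, so it has a basis in $L^n$. Some basis vector $v$ has $f^{\top}v\neq0$. The proof of (a)$\Rightarrow$(b) then gives a nonterminating input $x=\pm(A-\lambda I_n)^jv\in L^n$. A suitable positive integer multiple of $x$ lies in $O_L^n$, and it is still nonterminating.
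\end{proof}

\section{Discussion}\label{discussion}

Our proof of (a)$\Rightarrow$(b) is the argument of~\cite{RMM}, with the binomial formula in place of a quotient. The simplification lies in (b)$\Rightarrow$(a), for which we know of three earlier routes.

The first uses fixed points. Repairing a sketch of Tiwari~\cite{Tiwari}, the authors of~\cite{RMM} apply Brouwer's theorem to the closure of a section of an invariant cone. One induction on the dimension reduces to the case where $A$ is invertible and the cone lies in an orthant. A second induction, together with a lemma on generalized eigenspaces of quotients, produces a positive eigenvalue whose generalized eigenspace is not orthogonal to $f$. None of these steps is needed here. Fixed point arguments remain in use for more general loops. For instance, Karimov, Ouaknine and Worrell~\cite{KOW} use Kakutani's theorem in deciding termination of nondeterministic linear constraint loops.

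The second route is asymptotic; see Braverman~\cite{Braverman} and the survey~\cite[Section~3.1]{Survey}. One expands $f^{\top}A^kx$ as an exponential polynomial and isolates its fastest growing terms. One then proves that a nonzero real-valued sum $\sum_j a_j\zeta_j^k$, with $|\zeta_j|=1$ and $\zeta_j\neq1$, falls below a fixed negative number infinitely often, and checks that the slower terms cannot compensate. Our proof needs no closed form, oscillation lemma or error estimate. It never compares the moduli of two eigenvalues, and zero, negative, nonreal and repeated eigenvalues are all covered by the single formula~\eqref{Q}.

The third route quotes an analytic theorem that supplies the positive eigenvalue. One can apply Pringsheim's theorem on power series with nonnegative coefficients~\cite[Theorem~IV.6]{FS} to $\sum_k(f^{\top}A^kx)t^k$. One can also use the oscillation theorem of Bell and Gerhold~\cite{BG}, as Neumann and Tembo do in~\cite[Corollary~8]{NT}. These deductions are short because the quoted theorem contains the difficulty. In our proof its place is taken by Lemma~\ref{trinomial}, which concerns the powers of a single complex number. The analytic methods do give finer information on the signs of a recurrence sequence, but Theorem~\ref{criterion} does not require it.

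We claim no novelty for Lemma~\ref{trinomial}, nor for multiplying such factors together. This is a standard proof that a real polynomial without positive roots divides a nonzero polynomial with nonnegative coefficients. That result goes back to Poincar\'e~\cite{Poincare}; see Motzkin and Straus~\cite{MS} for multiples with few terms, and Kepka and Korbel\'a\v{r}~\cite{KK} for degree bounds. The closest earlier work in this direction that we know concerns recurrences and control. Roitman and Rubinstein~\cite{RR} study when a linear recursion implies one with nonnegative coefficients (see the correction in~\cite{BF}). Evans and Murthy~\cite{EM} obtain a related spectral condition in the dual problem of controllability by positive inputs. Our contribution is to observe that this classical construction, applied to the eigenvalues outside $\R_{>0}$, proves the entire difficult half of the criterion of~\cite{RMM} in one step.

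\section{Conclusions}\label{conclusion}

A real homogeneous linear loop with one strict guard terminates exactly when some nontrivial nonnegative combination of the forms $f^{\top},f^{\top}A,f^{\top}A^2,\dots$ vanishes. When the orthogonality condition of Rebiha, Moura and Matringe holds, formula~\eqref{Q} gives such a combination. When it fails, there is an input on which the values of the guard form a positive geometric sequence. Both constructions are explicit and use only elementary linear algebra.

\end{document}
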